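\documentclass[pre,aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{On the existence of partial synchronization in leaky integrate-and-fire
networks and in their phase models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Self-consistent partial synchronization (SCPS) is studied in an infinite, fully
connected network of identical leaky integrate-and-fire neurons with excitatory
$\alpha$-pulses, and in the Winfree, Kuramoto-Daido and $\delta$-pulse models
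derived from it. We prove that the Kuramoto-Daido model has a nonuniform rotating
wave of positive density if and only if the inverse pulse width $\alpha$ exceeds
the instability threshold of the splay state. For every $\alpha$ above the
weak-coupling threshold and every sufficiently small coupling, the other three
models have smooth SCPS states close to such waves. No resonance has to be
excluded. Except possibly for a discrete set of $\alpha$, each model has a locally
unique branch, and the frequencies on the four branches agree to first order in
the coupling. In the integrate-and-fire network we also construct small-amplitude
SCPS states at every coupling strength $0<g<1$. Stability is not addressed.
\end{abstract}

\maketitle

\section{Introduction}

Large populations of oscillators are usually modeled with one variable per unit.
In the Winfree model \cite{Winfree} each phase responds to a field generated by
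all the others. In the Kuramoto-Daido model \cite{Kuramoto,Daido} only phase
differences matter. In integrate-and-fire networks the units communicate through
pulses emitted at a threshold. Averaging links the three descriptions at weak
coupling, and one would like to know which collective regimes they share.

A demanding test is self-consistent partial synchronization (SCPS), in which
identical units produce a periodic mean field whose frequency differs from their
own. Abbott and van Vreeswijk \cite{AvV} analyzed the linear stability of the
asynchronous (splay) state of leaky integrate-and-fire (LIF) neurons, and van
Vreeswijk \cite{vV} found SCPS beyond its instability. Mohanty and Politi
\cite{MP} described this regime by delay equations and, for a weak leak, by three
ordinary differential equations, which they solved numerically. They saw no
locking at rational frequency ratios and left this unexplained.

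Politi and Rosenblum \cite{PR} compared the LIF network (model A) with a Winfree
model (B), a Kuramoto-Daido model (C) and a $\delta$-pulse model (D). They
concluded that the four are essentially equivalent at weak coupling and that all
of them display SCPS. For SCPS their evidence consists of simulations and of a
two-mode expansion of model C near threshold. SCPS was later studied in a
biharmonic phase model \cite{CPR} and in quadratic integrate-and-fire neurons with
delay \cite{PM}, where a few collective variables suffice. A rigorous Hopf theorem
is available for stochastically firing neurons \cite{CTV}. We know of no existence
proof for the noiseless models A, B and D, or for model C far from threshold.

Standard arguments do not provide one. Averaging controls only times of the order
of the inverse coupling. The usual Hopf theorem does not apply, because the real
parts of the splay eigenvalues accumulate at zero. Moreover, a smooth SCPS state
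requires the firing map of a periodically forced neuron to be smoothly conjugate to
a rotation. For a general circle map this needs an arithmetic condition on the
rotation number \cite{Herman79}, so one might expect smooth SCPS only on a Cantor
set of parameters.

We show here that there are no such gaps. In the thermodynamic limit, for every
pulse width beyond the critical one and every sufficiently small excitatory
coupling, all four models have exact, smooth SCPS states, and their limits at zero
coupling solve the same equation. For model A, small-amplitude states are obtained
without assuming weak coupling. The method starts from Herman's idea of taking the
Schwarzian derivative of a conjugacy equation and applying an ordinary fixed-point
theorem \cite{Herman85} (see \cite{AS} for a recent development). The new step is
an identity in which the feedback through the pulses takes the place of the
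arithmetic condition.

Section~\ref{sec:models} defines the models and the states. The results are stated
in Sec.~\ref{sec:results}, and the fixed-point construction is carried out in
Sec.~\ref{sec:fixed}. Section~\ref{sec:summary} lists what remains open. Three
appendices contain the analysis of model C, the calculations specific to the other
models, and the proof for finite coupling.

\section{Models and partially synchronous states}
\label{sec:models}

\subsection{The four models}

The parameters are the drive $a>1$, the inverse pulse width $\alpha>0$ and the
coupling $0<g<1$. The splay frequency $\nu=\nu(g)$ solves
\[
1/\nu=\ln[\tilde a/(\tilde a-1)],\qquad \tilde a=a+g\nu .
\]
With $\vartheta=1/\nu$ this reads $g=\vartheta/(1-\ee^{-\vartheta})-a\vartheta$.
The right side starts from $1$ and has a negative derivative, so $\nu$ is unique
and smooth in $g\in[0,1)$. We set
\begin{gather*}
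\kappa=\frac1{\tilde a(\tilde a-1)},\qquad \epsilon=g\kappa,\qquad
\tau=\frac1{\nu(0)},\qquad \alpha_c=-1+\sqrt{1+4\pi^2/\tau^2},\\
\Lambda(\mu)=(1+\mu)(1+\mu/\alpha)^2=1+a_1\mu+a_2\mu^2+a_3\mu^3 .
\end{gather*}
For $1$-periodic functions,
$\hat f_k=\int_0^1f\ee^{-2\pi\ii k\theta}\dd\theta$, $C^j$ and $H^j$ are the usual
spaces of real functions, and $\|\cdot\|_2$ is the $L^2$ norm.

In the thermodynamic limit the units carry a label $x\in[0,1)$. The average over
$x$ is written $\langle\cdot\rangle$, and $r(t)$ is the firing rate per unit. A
unit fires and is reset to $0$ when its variable reaches $1$. The models of
Ref.~\cite{PR} are
\begin{align*}
\text{A:}\quad&\dot u=a-u+gE,\qquad (1+\partial_t/\alpha)^2E=r,\\
\text{B:}\quad&\dot\phi=\nu+g\Gamma(\phi)(E-\nu),\qquad E=\nu+\langle S(\phi)\rangle,\\
\text{C:}\quad&\dot\phi_x=\nu+g\textstyle\int_0^1G(\phi_x-\phi_y)\,\dd y,\\
\text{D:}\quad&\dot\phi=\nu+gG(\phi)(r/\nu-1).
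\end{align*}
Here, for $0\le\phi\le1$,
\[
\Gamma(\phi)=\frac{\nu}{\tilde a}\ee^{\phi/\nu},\qquad
S(\phi)=\sum_{j\ge0}\alpha^2\frac{\phi+j}{\nu}\ee^{-\alpha(\phi+j)/\nu}-\nu,
\]
and $G(\xi)=\int_0^1\Gamma(\phi+\xi)S(\phi)\dd\phi$, with arguments taken modulo
one. Direct integration gives $\hat G_0=0$ and
$\hat G_k=\hat\Gamma_k\hat S_{-k}=\kappa\nu^3/\Lambda(-2\pi\ii k\nu)$ for $k\ne0$.
Hence $G$ is $C^1$ on the circle, and
\begin{equation}
\Lambda(-\nu\partial_\phi)G=-\kappa\nu^3\ \text{ on }(0,1),\qquad
G''(1^-)-G''(0^+)=\kappa\alpha^2 .
\label{eq:G}
\end{equation}
(A jump of $G'$ is reported in Ref.~\cite{PR}; the jump is in fact in $G''$.)

\subsection{Partial synchronization}

An \emph{SCPS state} of model A, B or D is a solution, defined for all times, in
which unit $x$ fires exactly at the times
\begin{equation}
t\big((1-\delta)(x+j)\big),\qquad j\in\mathbb Z .
\label{eq:times}
\end{equation}
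Here $0<\delta<1$, and $t(\theta)$ is a $C^\infty$ function whose derivative is
positive, $1$-periodic and nonconstant. In models A and B we also require $E$ to
have the period $1/\Omega=\int_0^1t'\dd\theta$. With
\[
m=1/(1-\delta),
\]
the firing rate is $r(t(\theta))=m/t'(\theta)$. It is smooth, positive and
oscillates with frequency $\Omega$, whereas each unit has the mean frequency
$\omega=m\Omega$. There are no clusters, and $t(\theta)$ conjugates the firing map
to a rigid rotation. States that differ by shifts of time and of $\theta$ are
identified.

In model C the corresponding object is a \emph{rotating wave}: a phase density
$P(\phi-\Omega t)$ with $P$ continuous, positive and nonconstant. Its flux in the
rotating frame is constant, $(\nu-\Omega+gG*P)P=\omega-\Omega$. Put
$r(t)=\nu P(-\nu t)$ and let $w$ be the periodic solution of
$\Lambda(\partial_t)w=r$. The formula for $\hat G_k$ gives
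$(G*P)(-\nu t)=\kappa\nu^2(w-\nu)$. Rotating waves are therefore the nonconstant
$1/\nu$-periodic solutions of
\begin{equation}
\Lambda(\partial_t)w=r,\qquad (w+c)\,r=\eta,\qquad r>0,\qquad \int r\,\dd t=1 ,
\label{eq:wave}
\end{equation}
where $c$ and $\eta$ are unknown constants and time integrals extend over one
period. A related system was derived formally in Ref.~\cite{MP}. The frequencies
are
\begin{equation}
\omega=\nu+\epsilon\nu^2\Big(\int wr\,\dd t-\nu\Big),\qquad
\Omega=\omega-\epsilon\nu\eta .
\label{eq:freq}
\end{equation}

\section{Comparison of the models}
\label{sec:results}

\subsection{Rotating waves}

\begin{theorem}\label{th:C}
Let $a>1$ and $0<g<1$. Model C has a rotating wave if and only if
$\alpha^2+2\alpha>4\pi^2\nu^2$. Every rotating wave is smooth and satisfies
$\Omega<\omega<\nu$.
\end{theorem}

\begin{proof}
Take a nonconstant solution of Eq.~(\ref{eq:wave}). If $\eta$ were zero, $w$ and
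$r$ would be constant. Thus $w+c$ never vanishes, $w$ and $r$ are smooth, and
$\dot r=-r^2\dot w/\eta$. Multiply the first equation by $\dot w$ and by
$-\ddot w$ and integrate. Since $\int r\dot w=0$, we obtain
\begin{equation}
\int\ddot w^2=(\alpha^2+2\alpha)\int\dot w^2,\qquad
\int r^2\dot w^2=\eta M\int\dot w^2,\qquad M=\frac{2(1+\alpha)^2}{\alpha}.
\label{eq:ident}
\end{equation}
Wirtinger's inequality gives $\alpha^2+2\alpha\ge4\pi^2\nu^2$. Equality would make
$w+c$ and $r$ trigonometric polynomials of degree one with a constant product,
which is impossible. The second identity gives $\eta>0$, so $\Omega<\omega$. It
also follows that $r$ is a strictly decreasing function of $w$. Both have mean
$\nu$, so $\int wr<\nu$ and $\omega<\nu$. Existence follows from
Proposition~\ref{pr:degree} below, with $\tau$ replaced by $1/\nu$.
\end{proof}

As $g\to0$ the period in Eq.~(\ref{eq:wave}) tends to $\tau$. We rewrite this limit
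problem in terms of firing times. For $\rho\in C^3$ put
\[
z=\ee^{\rho},\qquad T(\theta)=\int_0^\theta z,\qquad
\cD=z^{-1}\partial_\theta,\qquad W^0=\Lambda(\cD)^{-1}(1/z),
\]
with the inverse taken among periodic functions. For $\eta>0$ define
\begin{equation}
\Phi_0(\rho,\eta)=\rho-\hat\rho_0-\eta^{-1}\partial^{-1}\cD W^0+\int_0^1z-\tau ,
\label{eq:Phi0}
\end{equation}
where $\partial^{-1}$ removes the mean and divides the $k$th mode by $2\pi\ii k$.
At a zero of $\Phi_0$ we have $\int z=\tau$, and $\eta\rho'-\cD W^0$ is constant.
Multiplying by $z$ and integrating shows that this constant vanishes, so
$\eta z=W^0+c$. The zeros of $\Phi_0$ are thus the $\tau$-periodic solutions of
Eq.~(\ref{eq:wave}), with $r\circ T=1/z$ and $w\circ T=W^0$.

We fix the origin of $\theta$ by taking $\hat\rho_1$ real, and identify
$X=(\rho,\eta)$ with $\rho+\eta\sin2\pi\theta\in C^3$. Then $\Phi_0$ is real
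analytic in $(X,\alpha)$. On bounded sets with $\eta$ away from zero it is a
compact perturbation of the identity, so its Leray--Schauder degree \cite{Deimling}
is defined. Let $\cW_\alpha$ be the set of zeros for which $\hat\rho_1>0$ and
$\rho$ has exactly two critical points per period. A zero is \emph{nondegenerate}
if $D_X\Phi_0$ is invertible there.

\begin{proposition}\label{pr:degree}
For any $\tau>0$ and $\alpha>\alpha_c$, the set $\cW_\alpha$ is compact and is open
in the zero set of $\Phi_0$. The degree of $\Phi_0$ on its small neighborhoods is
$\pm1$. Except for at most finitely many $\alpha$ in each bounded interval,
$\cW_\alpha$ contains a nondegenerate zero.
\end{proposition}

The proof is in Appendix~\ref{app:C}.

\subsection{Weak coupling}

The distance between an SCPS state and $X_*=(\rho_*,\eta_*)\in\cW_\alpha$ is defined
as
\[
\min_{\theta_0}\|\ln t'(\cdot+\theta_0)-\rho_*\|_{C^3}+|\delta/\epsilon-\eta_*| .
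\]
Our main result is the following.

\begin{theorem}\label{th:main}
Fix $a>1$, $\alpha>\alpha_c$, and one of the models A, B, D.

(i) For every sufficiently small $g>0$ the model has an SCPS state with
$\Omega<\omega<\nu$, whose distance from $\cW_\alpha$ tends to zero with $g$.

(ii) Let $X_*\in\cW_\alpha$ be nondegenerate. There is $d>0$ such that, for every
sufficiently small $g>0$, exactly one SCPS state lies within distance $d$ of $X_*$.
Its distance from $X_*$ is $O(g)$. Its frequencies satisfy Eq.~(\ref{eq:freq}),
with the $w$, $r$, $\eta$ of $X_*$, up to errors $O(g^2)$. The ratio
$\omega/\Omega$ is continuous and strictly increasing in $g$.
\end{theorem}

By the implicit function theorem, a nondegenerate $X_*$ also continues to a
rotating wave of model C at coupling $g$, with a change $O(g)$. The frequencies of
the four models then agree up to $O(g^2)$. Along each of the branches in (ii),
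every ratio $\omega/\Omega$ slightly above one, rational or not, is attained at
exactly one coupling. These branches therefore have no locking plateaus.

\subsection{Finite coupling}

For model A the weak-coupling assumption can be dropped near onset. Put
\[
k_0=\frac{g\nu}{\tilde a},\qquad k_1=\frac{g\nu}{\tilde a-1},\qquad
\varpi=\Big[\Big(1-\frac{k_0+k_1}{2}\Big)\alpha^2+2\alpha\Big]^{1/2}.
\]
Note that $0<k_0<k_1<1$. The \emph{amplitude} of a state is $2|\hat\rho_1|$, where
$\rho=\ln[(1+\dot v/v)\,t']$ as a function of $\theta$ and $v$ is the periodic
solution of $\dot v=a-v+gE$.

\begin{theorem}\label{th:finite}
Fix $a>1$ and $0<g<1$. The equation
\begin{equation}
\frac{\varpi}{\nu}+2\arctan\frac{(k_1-k_0)\varpi}{2(a_2\varpi^2-1)}=2\pi
\label{eq:hopf}
\end{equation}
has exactly one root $\alpha=\alpha_H>0$. For every sufficiently small $A>0$, model
A has an SCPS state of amplitude $A$ at some $\alpha=\alpha(A)$. As $A\to0$,
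$\alpha(A)\to\alpha_H$, $2\pi\Omega\to\varpi(\alpha_H)$, and $r\to\nu$ uniformly.
\end{theorem}

Equation~(\ref{eq:hopf}) is a form of the marginal-stability condition of the
linear theory \cite{AvV,vV}; for $a=1.3$ and $g=0.4$ it gives
$\alpha_H\approx8.34$. The existence of the nonlinear states is proved in
Appendix~\ref{app:finite}.

\section{Partial synchronization: a fixed-point approach}
\label{sec:fixed}

\subsection{A common equation}

After a change of clock, under which the firing times $t(\theta)$ become
$T(\theta)$, each of the models A, B, D reduces to an equation for the interspike
interval,
\begin{equation}
T(\theta)-T(\theta-1+\delta)=1/\nu-\epsilon\,(W(\theta)-\nu).
\label{eq:isi}
\end{equation}
The model enters only through the dependence of $W$ on $\rho=\ln T'$.

Fix $a$, $\alpha$ and a ball $\mathcal B\subset C^3$. Consider maps of
$(\rho,g,\delta)$ defined for $\rho\in\mathcal B$ and small $g,\delta\ge0$. We call
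such a map \emph{regular} if it has two properties. First, as a map into $C^4$ it
is bounded, continuous, uniformly Lipschitz in $(\rho,g)$, and Lipschitz in
$\delta$ as long as $\rho$ is bounded in $C^4$. Second, for each $j\ge4$ it is
bounded in $H^{j+1}$ as long as $\rho$ is bounded in $H^j$.

\begin{lemma}\label{le:common}
For each of the models A, B, D there are regular maps
$W,W_1,W_2,\beta_0,\gamma_0$ with the following properties.

(a) $\beta_0\ge\alpha^2/2$ and
\begin{equation}
\cD W=W_1,\qquad \cD W_1=W_2,\qquad \cD W_2=\beta_0/z+\gamma_0 .
\label{eq:chain}
\end{equation}

(b) $W-mW^0$ and $W_1-m\cD W^0$ are $g$ times regular maps.

(c) For small $g,\delta>0$, each smooth solution $\rho\in\mathcal B$ of
Eq.~(\ref{eq:isi}) determines a solution of the model with firing times
(\ref{eq:times}) and a periodic field. It satisfies $\ln t'=\rho+O(g)$ in $C^3$ and
$1/\Omega=\int z+O(g^2)$.

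(d) Given a smaller concentric ball, and for $g,\delta$ small enough, every SCPS
state with $\ln t'$ in that ball arises in this way.
\end{lemma}

The proof is in Appendix~\ref{app:common}. Taking the derivative and the mean of
Eq.~(\ref{eq:isi}) shows that it is equivalent to the pair
\begin{align}
\cE&:=\rho(\cdot+\delta)-\rho-\ln(1+\epsilon W_1)=0,\label{eq:E}\\
\cM&:=(1-\delta)\int_0^1z-1/\nu+\epsilon\int_0^1(W-\nu)=0 .\label{eq:M}
\end{align}

\subsection{The high harmonics}

Solving Eq.~(\ref{eq:E}) mode by mode would require division by
$\ee^{2\pi\ii k\delta}-1$, which can be arbitrarily small or zero. The next lemma
avoids this for all but finitely many $k$. Let $Q$ be the projection on the modes
$|k|>K$. By the Cauchy--Schwarz inequality,
\begin{equation}
\|Qf\|_{C^3}\le CK^{-1/2}\|f''''\|_2 .
\label{eq:tail}
\end{equation}

\begin{lemma}\label{le:high}
Let $\rho\in C^3$ and $W,W_1,W_2,\beta_0,\gamma_0\in C^4$ satisfy
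Eq.~(\ref{eq:chain}), and let $\epsilon>0$, $\delta\in\mathbb R$. Assume fixed upper
bounds on these norms and on $\epsilon$, and fixed positive lower bounds on
$\beta_0$ and $1+\epsilon W_1$. There is a function $\cH\in H^4$, depending
continuously on the data and not on $K$, such that
\begin{equation}
\|\cH\|_{H^4}\le C\big(\|\rho'\|_{C^2}+\|(W_1,W_2,\beta_0,\gamma_0)'\|_{C^3}\big),
\label{eq:Hbound}
\end{equation}
and such that, for $K\ge K_0$, the conditions
\begin{equation}
Q\rho=Q\cH,\qquad \hat\cE_k=0\quad(1\le|k|\le K)
\label{eq:split}
\end{equation}
imply $\cE=0$. The constants $C$ and $K_0$ depend only on the assumed bounds.
\end{lemma}

\begin{proof}
\emph{Step 1: an identity.} Let $\sigma[\rho]=\rho''-\rho'^2/2$, which is the
Schwarzian derivative of $T$, and let
\[
\Sigma[\rho]=\sigma''-\sigma^2=\rho''''+N[\rho],\qquad
N[\rho]=-\rho'\rho'''-\rho''^2-\sigma^2 .
\]
Put $l=\ln(1+\epsilon W_1)$ and $\tilde\rho=\rho+l$. By Eq.~(\ref{eq:chain}),
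\[
\sigma[\tilde\rho]-\sigma[\rho]=z^2\big(\cD^2l-\tfrac12(\cD l)^2\big)=\epsilon Y,
\qquad Y=\beta z+\gamma z^2,
\]
with the $C^4$ coefficients
\[
\beta=\frac{\beta_0}{1+\epsilon W_1},\qquad
\gamma=\frac{\gamma_0}{1+\epsilon W_1}-\frac{3\epsilon W_2^2}{2(1+\epsilon W_1)^2}.
\]
For $\rho\in H^4$ it follows that
$\Sigma[\tilde\rho]-\Sigma[\rho]=\epsilon(Y''-2\sigma Y-\epsilon Y^2)$. In the
second derivative of the last bracket, the coefficient of $\rho''''$ is
\[
(\beta z+2\gamma z^2)-2(\beta z+\gamma z^2)=-\beta z .
\]
The term with $\gamma$, whose sign is unknown, has canceled. With $b=\beta z>0$ we
can thus write
\[
(\Sigma[\tilde\rho]-\Sigma[\rho])''=\epsilon\,(R-b\,\Sigma[\rho]).
\]
Here $R$ is a polynomial in $\epsilon,z,\rho',\rho'',\rho'''$ and in $\beta,\gamma$
and their first four derivatives. Each of its monomials contains a derivative of
$\rho$, $\beta$ or $\gamma$. In particular $R$ is defined for $\rho\in C^3$.
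Setting $\cL f=\epsilon^{-1}[f(\cdot+\delta)-f]''$, we obtain for $\rho\in H^4$, in
the sense of distributions,
\begin{equation}
\big(\Sigma[\rho(\cdot+\delta)]-\Sigma[\tilde\rho]\big)''
=\epsilon\big[(\cL+b)\Sigma[\rho]-R\big].
\label{eq:key}
\end{equation}

\emph{Step 2: inversion of $\cL+b$.} The Fourier multiplier of $\cL$ is
$4\pi^2k^2(1-\ee^{2\pi\ii k\delta})/\epsilon$, whose real part is nonnegative. Let
$b_-$ and $b_+$ be the minimum and maximum of $b$. Then $(\cL+b_+)^{-1}$ has norm
at most $1/b_+$ on $L^2$, and
\[
(\cL+b)^{-1}=\sum_{j\ge0}\big[(\cL+b_+)^{-1}(b_+-b)\big]^j(\cL+b_+)^{-1}
\]
has norm at most $1/b_-$, whatever $\epsilon$ and $\delta$ are. The series also
shows that the inverse is strongly continuous in $(\epsilon,\delta,b)$. Since $\cL$
commutes with translations, difference quotients show that the inverse is bounded on
$H^j$ in terms of $b_-$ and $\|b\|_{C^j}$ only. We define
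\[
\cH=\partial^{-4}\big[(\cL+b)^{-1}R-N[\rho]\big].
\]
Continuity and Eq.~(\ref{eq:Hbound}) follow from the form of $R$ and $N$.

\emph{Step 3: no spurious solutions.} Assume Eq.~(\ref{eq:split}). Then
$\rho\in H^4$, and $f=\Sigma[\rho]-(\cL+b)^{-1}R$ satisfies $Qf=0$. Put
$n=N[\rho(\cdot+\delta)]-N[\tilde\rho]$. As $\cE-\hat\cE_0=Q\cE$,
Eq.~(\ref{eq:tail}) gives
\[
\|n\|_2\le C\|\cE'\|_{C^2}\le CK^{-1/2}\|\cE''''\|_2 .
\]
Equation~(\ref{eq:key}) reads $(\cE''''+n)''=\epsilon(\cL+b)f$. Pairing it with $f$,
which is orthogonal to the derivatives of $\cE$, yields
$\epsilon b_-\|f\|_2\le4\pi^2K^2\|n\|_2$. Applying $Q$ instead, and using
$Q\cL f=0$, yields
\[
\|\cE''''\|_2\le\|n\|_2+\frac{\epsilon b_+\|f\|_2}{4\pi^2K^2}
\le\Big(1+\frac{b_+}{b_-}\Big)\|n\|_2\le CK^{-1/2}\|\cE''''\|_2 .
\]
For large $K$, therefore, $\cE$ is constant. Finally,
$\ee^{\tilde\rho}=z+\epsilon W'$ and $\ee^{\rho(\cdot+\delta)}$ have the same
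integral, so this constant is zero.
\end{proof}

The identity also gives smoothness. If $\rho\in H^4$ and $\cE=0$, then
\begin{equation}
(\cL+b)\Sigma[\rho]=R .
\label{eq:onshell}
\end{equation}
This bounds $\rho$ in $H^4$. Suppose that $\rho$ is bounded in $H^j$, $j\ge4$, and
that the coefficients are regular. Then $R$ and $N$ are bounded in $H^{j-3}$, and
$b$ is bounded in $C^{j-3}$. By Step 2, $\rho''''=\Sigma-N$ is bounded in
$H^{j-3}$, so $\rho$ is bounded in $H^{j+1}$. Hence \emph{$\rho$ is smooth, with
bounds on all derivatives that are uniform in $g$ and $\delta$.}

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Existence.} Let $\cU$ be a small bounded neighborhood of $\cW_\alpha$ whose
closure contains no other zero of $\Phi_0$, and take $\mathcal B$ large. Compact
perturbations of the identity are proper on closed bounded sets, so
$\|\Phi_0\|_{C^3}\ge c_0>0$ on $\partial\cU$. For a given $g$ set
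$\delta=\epsilon\eta$ and
\begin{equation}
\Phi(\rho,\eta)=\cM+\sum_{1\le|k|\le K}
\frac{\hat\cE_k\,\ee^{2\pi\ii k\theta}}{\ee^{2\pi\ii k\delta}-1}+Q(\rho-\cH).
\label{eq:Phi}
\end{equation}
When $K\delta<1$ on $\overline\cU$, this is a continuous compact perturbation of
the identity. We have $Q(\Phi-\Phi_0)=Q(\eta^{-1}\partial^{-1}\cD W^0-\cH)$. By
Eqs.~(\ref{eq:tail}) and (\ref{eq:Hbound}) this is $O(K^{-1/2})$ in $C^3$,
uniformly on $\overline\cU$ and in small $g$. Fix $K\ge K_0$ so that it is less
than $c_0/2$.

For $1\le|k|\le K$ the $k$th coefficient of $\Phi$ is
\begin{equation}
\hat\rho_k-\frac1\eta\,\frac{\delta}{\ee^{2\pi\ii k\delta}-1}
\int_0^1\frac{\ln(1+\epsilon W_1)}{\epsilon}\,\ee^{-2\pi\ii k\theta}\dd\theta .
\label{eq:low}
\end{equation}
By Lemma~\ref{le:common}(b) it differs from that of $\Phi_0$ by $O(g)$, and the
same holds for the mean $\cM$. Thus $\|\Phi-\Phi_0\|_{C^3}<c_0$ on $\overline\cU$
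for all small $g$, and $\Phi$ has degree $\pm1$ on $\cU$. It has a zero, which by
Lemma~\ref{le:high} is a smooth solution of Eqs.~(\ref{eq:E},\ref{eq:M}).

Lemma~\ref{le:common}(c) turns this zero into a solution of the model. Its $\ln t'$
is close to $\cW_\alpha$, hence nonconstant, so it is an SCPS state. Since $\cU$
can be arbitrarily small, the states can be chosen to approach $\cW_\alpha$. From
$\cM=0$ we get
\begin{equation}
\frac1\omega=\frac{1-\delta}{\Omega}
=\frac1\nu-\epsilon\Big(\int_0^1W^0-\nu\Big)+O(g^2).
\label{eq:omega}
\end{equation}
On the compact set $\cW_\alpha$ we have $\int_0^1W^0=\int wr\,\dd t<\nu(0)$. Hence
$\omega<\nu$ for small $g$, which proves (i).

\emph{Error bounds.} Let $X_*$ be nondegenerate. Take for $\cU$ a ball around $X_*$
on whose closure $\|\Phi_0(X)\|\ge c_1\|X-X_*\|$, with $c_1>0$. The degree is again
$\pm1$, so the same argument gives a solution in $\cU$. For any smooth solution in
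$\overline\cU$, divide Eq.~(\ref{eq:E}) by $\epsilon$ and use the uniform bounds.
This gives $\eta\rho'=\cD W^0+O(g)$ in $C^2$. Together with $\cM=0$ it implies
$\Phi_0(X)=O(g)$ in $C^3$, so $X-X_*=O(g)$. The frequency formulas follow from
Eq.~(\ref{eq:omega}) and $\Omega=(1-\epsilon\eta)\omega$.

\emph{Uniqueness.} Suppose that, along a sequence of couplings tending to zero,
there are two smooth solutions $X^{(1)}\ne X^{(2)}$ in $\overline\cU$ that have
either the same $g$ or the same $\delta$. Write $[\![f]\!]=f^{(1)}-f^{(2)}$ and
$\Delta=\|[\![X]\!]\|$. In both cases $\delta=\epsilon\eta$ implies
\[
|[\![g]\!]|+|[\![\delta]\!]|\le Cg^{(1)}\Delta,\qquad
\|[\![\cL]\!]f\|_2\le|[\![\eta]\!]|\,\|f'''\|_2 .
\]
Subtracting the two copies of Eq.~(\ref{eq:onshell}) gives
\[
(\cL^{(1)}+b^{(1)})[\![\Sigma]\!]=[\![R]\!]-[\![\cL+b]\!]\Sigma^{(2)} .
\]
By regularity of the coefficients and the uniform bounds, the right side is
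$O(\Delta)$ in $L^2$. Therefore $[\![\rho]\!]/\Delta$ is bounded in $H^4$, and a
subsequence of $[\![X]\!]/\Delta$ converges in $C^3$ to a unit vector $h$.

For any fixed $k\neq0$ and small coupling, expression (\ref{eq:low}) vanishes at
both solutions, and so does $\cM$. By Lemma~\ref{le:common}(b), each of these
differs from the corresponding coefficient of $\Phi_0$ by terms of the form $g$ or
$\delta$ times a bounded Lipschitz function of $(X,g,\delta)$. Each coefficient of
$[\![\Phi_0]\!]$ is thus $O(g^{(1)}\Delta)$. In the limit $D_X\Phi_0(X_*)h=0$, a
contradiction.

Hence there is one solution for each small $g$. It is continuous in $g$ by
compactness. The map $g\mapsto\delta$ is injective, positive and tends to zero with
$g$, so it is strictly increasing, and so is $\omega/\Omega=m$. Finally, take any
SCPS state within distance $d$ of $X_*$. If $d$ and $g$ are small,
Lemma~\ref{le:common}(d) and a small shift of $\theta$ that makes $\hat\rho_1$ real
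place it in $\cU$. This proves (ii). \qed

\section{Summary and open problems}
\label{sec:summary}

The weak-coupling correspondence proposed in Ref.~\cite{PR} holds for exact
partially synchronous states of the infinite network. The Kuramoto-Daido model has
rotating waves precisely when its splay state is unstable. For every
$\alpha>\alpha_c$ and all small $g$, the other three models have smooth SCPS states
near these waves. In the LIF network, small-amplitude states exist for all
$0<g<1$.

Resonances are harmless because of the positive coefficient $b$ in
Eq.~(\ref{eq:onshell}). It is the nonlinear counterpart of the damping of order
$k^{-2}$ that acts on the high harmonics of the splay state.

Several questions remain. We have not proved that the states are stable, nor that
they have counterparts in finite networks. We do not know whether $\cW_\alpha$ is
always a single nondegenerate point, as it is near $\alpha_c$. The admissible range
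of $g$ in Theorem~\ref{th:main} depends on $\alpha$ and is not explicit. At finite
coupling, the direction of the bifurcation and the continuation to large amplitude
are open.

\appendix

\section{Rotating waves of model C}
\label{app:C}

We prove Proposition~\ref{pr:degree}. In this appendix $\nu=1/\tau$. The scheme of
continuing a branch by a priori bounds and a preserved number of zeros is due to
Rabinowitz \cite{Rab}.

\subsection{Compactness}

Consider nonconstant solutions $(r_n,w_n,c_n,\eta_n)$ of Eq.~(\ref{eq:wave}) with
$\alpha_n\to\alpha>0$. We pass to subsequences freely. The measures $r_n\dd t$
converge weakly to a probability measure $\mu$. The Fourier coefficients of $w_n$
are uniformly $O(|k|^{-3})$, so $w_n\to w$ in $C^1$, with
$\Lambda(\partial_t)w=\mu$. By the first identity in Eq.~(\ref{eq:ident}), the
functions $e_n=\dot w_n/(\int\dot w_n^2)^{1/2}$ are bounded in $H^1$. They converge
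uniformly to some $e\ne0$.

The functions $y_n=w_n+c_n=\eta_n/r_n$ are positive, have uniformly bounded
oscillation, and take the value $\tau\eta_n$. If $\eta_n\to\infty$, then
$r_n\to\nu$ uniformly, which contradicts the second identity. Thus
$\eta_n\to\eta\ge0$, and $y_n\to y\ge0$ in $C^1$.

Suppose that $\eta=0$. Then $\int y\,\dd\mu=0$, so $y=\dot y=0$ on the support of
$\mu$. On a gap of the support, $y$ is annihilated by
$\partial_t\Lambda(\partial_t)$, a fourth-order operator with real roots. By Rolle's
theorem a nonzero solution has at most three zeros, counted with multiplicity. But
$y$ has double zeros at both ends of the gap. Hence $y\equiv0$ everywhere, $w$ is
constant, and $\mu=\nu\,\dd t$. The second identity now gives
\[
\tau\eta_nM_n=\tau\int r_n^2e_n^2\ge\Big(\int r_n|e_n|\Big)^2
\longrightarrow\Big(\nu\int|e|\Big)^2>0,
\]
a contradiction.

So $\eta>0$, and Fatou's lemma gives $\int1/y\le1/\eta$. Since $y$ is $C^1$, it is
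strictly positive. Equation~(\ref{eq:wave}) then shows that $r_n\to r=\eta/y$ with
all derivatives. The limit solves Eq.~(\ref{eq:wave}), but may be constant.

\subsection{Shape of the waves}

For a nonconstant solution all zeros of $\dot w$ are simple. This is the familiar
argument for cyclic feedback systems \cite{MS}. The functions $y_1=\dot w$,
$y_2=-(1+\partial_t)y_1$ and $y_3=-(1+\partial_t/\alpha)y_2$ satisfy
\[
-\dot y_1=y_1+y_2,\qquad -\dot y_2=\alpha(y_2+y_3),\qquad
-\dot y_3=\alpha(y_3+r^2y_1/\eta).
\]
At a double zero $y_1=y_2=0$ and $y_3\ne0$. Backward in time the three components
would share the sign of $y_3$, and $|y_3|$ would grow exponentially. This
contradicts periodicity.

The number of critical points of $\rho$ is therefore locally constant among
nonconstant solutions. If it is two, a trigonometric polynomial of degree one has
the same sign as $\rho'$. As $\rho'$ has zero mean, this forces $\hat\rho_1\ne0$.
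The union of the sets $\cW_\alpha\times\{\alpha\}$ is thus open and closed among the
nonconstant zeros of $\Phi_0$.

Suppose that a sequence in this union has a constant limit. From
$\Lambda(\partial_t)e_n=-r_n^2e_n/\eta_n$ we get $e_n\to e$ in $C^2$ and
$\Lambda(\partial_t)e=-\nu^2e/\eta$. For $\zeta\ne0$, $\Lambda(\ii\zeta)$ is real
only if $\zeta^2=\alpha^2+2\alpha$, and it then equals $-M$. Since $e$ has zero
mean, it is a single harmonic. It is the first harmonic, because $e_n$ has two
zeros. Hence $\alpha=\alpha_c$ and $\eta=\eta_c:=\nu^2/M$.

It follows that the union of the $\cW_\alpha$ over a compact subinterval of
$(\alpha_c,\infty)$ is compact. There is no wave at $\alpha=\alpha_c$, by the
necessity part of Theorem~\ref{th:C}. So all points of $\cW_\alpha$ approach
$(\ln\tau,\eta_c)$ as $\alpha\downarrow\alpha_c$.

\subsection{Onset and degree}

Write
\begin{equation}
\rho=p+A(\cos2\pi\theta+\xi),
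\label{eq:blow}
\end{equation}
where $p$ is a constant and $\xi$ contains only modes $|k|\ge2$. At $A=0$ the
nonconstant part of $\Phi_0$ vanishes. Its derivative with respect to $\rho$
multiplies the $k$th mode by
\[
\chi_k=1+\big[\eta\,\ee^{2p}\Lambda(2\pi\ii k\ee^{-p})\big]^{-1}.
\]
At $(p,\eta,\alpha)=(\ln\tau,\eta_c,\alpha_c)$ we have $\chi_1=0$, and
$\chi_k\ne0$ for $|k|\ge2$. On the latter modes the derivative is injective and of
the form identity plus compact, hence invertible. Nearby zeros therefore satisfy
$\|A\xi\|\le C(|A|+\|A\xi\|)^2$, so that $\xi=O(A)$.

Divide the nonconstant part of $\Phi_0$ by $A$. The resulting system is analytic up
to $A=0$, and its derivative with respect to $(p,\eta,\alpha,\xi)$ is block
triangular at the point above. It is invertible, because $\partial_\eta\chi_1$ is
real and nonzero while $\partial_\alpha\mathrm{Im}\chi_1\ne0$. The nearby waves thus
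form one analytic curve parametrized by $A$, and they have two critical points.

We have $\alpha(0)=\alpha_c$ and, by the necessity part of Theorem~\ref{th:C},
$\alpha(A)>\alpha_c$ for $A>0$. Analyticity gives $\alpha'(A)>0$ for small $A>0$. A
kernel vector of $D_X\Phi_0$ would be a tangent to the curve with no component
along $\alpha$, and there is none. For $\alpha$ slightly above $\alpha_c$, the set
$\cW_\alpha$ is therefore one nondegenerate point, of degree $\pm1$. Compactness,
openness and homotopy invariance extend this value of the degree to all
$\alpha>\alpha_c$.

\subsection{Nondegenerate waves}

We use a parity argument from analytic bifurcation theory \cite{BT}. Let
$\mathcal N$ be the set of nondegenerate $(X,\alpha)$ with $X\in\cW_\alpha$. Take
$(X_0,\alpha_0)$ in its closure, with $\alpha_0>\alpha_c$. Near this point, the
Lyapunov--Schmidt reduction replaces $\Phi_0=0$ by a finite real-analytic system
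$f(y,\alpha)=0$, and nondegeneracy by $\det f_y\ne0$.

Extend $f$ to complex arguments. The closure of a difference of complex analytic
sets is analytic \cite{Chirka}, so the closure of $\{f=0,\ \det f_y\ne0\}$ is a
complex curve. On none of its components is $\alpha$ constant or $\det f_y$
identically zero. Locally it is thus a finite branched cover of a disk around
$\alpha_0$, with one point above $\alpha_0$ and all other points nondegenerate.
Nonreal points above a real $\alpha$ come in conjugate pairs. The number of real
points therefore has the same parity on both sides of $\alpha_0$.

By compactness, the closure of $\mathcal N$ has finitely many points above
$\alpha_0$, and finitely many degenerate points above any compact interval. Away
from the values of $\alpha$ of these degenerate points, the number of nondegenerate
waves has constant parity. It equals one near $\alpha_c$, so it is odd. \qed

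\section{Derivation of the common equation}
\label{app:common}

We prove Lemma~\ref{le:common}. We first show that each model leads to
Eq.~(\ref{eq:isi}) together with
\begin{equation}
\Lambda(\cD)W=m/z+g\,(F_1/z+F_2),
\label{eq:field}
\end{equation}
where $F_1$ and $F_2$ depend on $W,\cD W,\cD^2W$ and on increments of $T$, but not
on derivatives of $T$. All quantities range over fixed bounded sets, and $g$ is
small accordingly.

\subsection{Model A}

Let $v=a+gw$, where $w$ is the periodic solution of $\dot w=E-w$. Between spikes
$v-u$ decays like $\ee^{-t}$, as in the classical treatment of the forced LIF
neuron \cite{KHR}. Introduce the clock $s=t+\ln v$, and let
$q=\dd t/\dd s=v/(a+gE)$. The variable $-\ln(1-u/v)$ grows at unit rate in $s$,
starting from zero, and the unit fires when it reaches
\[
-\ln(1-1/v)=\frac1\nu-\epsilon(W-\nu),\qquad
W:=\nu+\frac1\kappa\int_\nu^w\frac{\dd y}{(a+gy)(a-1+gy)} .
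\]
With $T(\theta)=s(t(\theta))$ this is Eq.~(\ref{eq:isi}). Writing $E_1=\dot E$, the
field equations become
\begin{equation}
\cD w=q(E-w),\qquad \cD E=qE_1,\qquad
\cD E_1=\alpha^2m/z-q(2\alpha E_1+\alpha^2E).
\label{eq:A}
\end{equation}
The pointwise map $(w,E,E_1)\mapsto(W,\cD W,\cD^2W)$ is smooth, also in $g$, and is
a linear isomorphism at $g=0$. It turns Eq.~(\ref{eq:A}) into
Eq.~(\ref{eq:field}).

Conversely, given a solution of Eqs.~(\ref{eq:isi},\ref{eq:A}), put $t=T-\ln v$.
Then $t'=qz>0$ and the steps can be reversed. No unit fires early: for
$\theta_0<\theta<\theta_0+1-\delta$ we have
$T(\theta)-T(\theta_0)<T(\theta)-T(\theta-1+\delta)$, and the right side is the
threshold. The periods in $t$ and in $s$ coincide.

\subsection{Model B}

The variable $u=\tilde a(1-\ee^{-\phi/\nu})$ obeys $\dot u=a-u+gE$, so only the
field equation changes. Let $V=\nu+g\Gamma(\phi)(E-\nu)$. For an ensemble driven by
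any field $E$ and firing at rate $r$,
\[
\frac{\dd}{\dd t}\langle f(\phi,t)\rangle
=\langle f_t+Vf_\phi\rangle+r\,[f(0,t)-f(1,t)] .
\]
We also have $S(0)=S(1)$, $\nu[S'(0)-S'(1)]=\alpha^2$ and
$(1+\nu\partial_\phi/\alpha)^2S=-\nu$. Applying the formula to $S$ and to $VS'$
gives
\begin{equation}
(1+\partial_t/\alpha)^2(\nu+\langle S\rangle)
=r\,[1+gf_1(E)]+g\langle f_2(\phi,E,\dot E)\rangle ,
\label{eq:B}
\end{equation}
with $f_1,f_2$ smooth in all arguments and in $g$. The operator on the left is
injective on periodic functions. Hence $E=\nu+\langle S\rangle$ holds if and only if
$(1+\partial_t/\alpha)^2E$ equals the right side of Eq.~(\ref{eq:B}).

The average in Eq.~(\ref{eq:B}) is $m\int_0^{1-\delta}\dd y$, evaluated at
$u=v\,(1-\ee^{T(\theta-y)-T(\theta)})$. We use this expression for all
$\rho\in\mathcal B$. It makes sense because $u<\tilde a$ for small $g$, and the
formulas for $S$ and $\Gamma$ extend analytically beyond $[0,1]$. The system is
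Eq.~(\ref{eq:A}) with terms of order $g$ added to the last equation, and it again
has the form (\ref{eq:field}).

\subsection{Model D}

Use the clock $\dd s=[1+gG(0)(r-\nu)/\nu^2]\dd t$, and put
\[
Z_0=\frac{G-G(0)}{\nu-gG(0)},\qquad
\psi=\int_0^\phi\frac{\dd\phi'}{\nu(1-gZ_0)},\qquad
Z(\psi)=\frac{Z_0}{\kappa\nu(1-gZ_0)} .
\]
The model becomes $\dd\psi=\dd s+\epsilon Z(\psi)\,r\,\dd t$. Write the threshold
as $\psi(1)=\ell=1/\nu-\epsilon(\lambda-\nu)$, which defines a constant $\lambda$
that is smooth in $g$. We continue $Z$ analytically beyond $[0,\ell]$; for small
$g$ this is possible on any fixed interval. Since $G$ is $C^1$ on the circle,
\[
Z(0)=Z(\ell)=0,\qquad Z'(0)=Z'(\ell).
\]
At $g=0$ we have $\lambda+Z=\nu+G(\nu\psi)/(\kappa\nu^2)$, so Eq.~(\ref{eq:G})
gives
\begin{equation}
\Lambda(-\partial_\psi)(\lambda+Z)=0,\qquad Z''(\ell)-Z''(0)=\alpha^2\qquad(g=0).
\label{eq:Z}
\end{equation}

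For any $\rho\in\mathcal B$ and $\theta_0=\theta-1+\delta$, solve
\begin{equation}
\partial_\xi\psi=z(\xi)+\epsilon mZ(\psi),\qquad \psi(\theta_0)=0 .
\label{eq:psi}
\end{equation}
The solution is increasing for small $g$. The firing condition is
$\psi_e:=\psi(\theta)=\ell$ for all $\theta$. Let
$J=\exp(\epsilon m\int_{\theta_0}^\xi Z'(\psi))$ and $z_+=z(\theta+\delta)$, so that
$\partial_\theta\psi=-z_+J$ at fixed $\xi$. Let $I_0,\dots,I_3$ be the averages of
$Z$, $Z'$, $Z''J$, $Z'''J^2$ over $\theta_0\le\xi\le\theta$. Differentiation in
$\theta$ gives
\begin{equation}
\begin{aligned}
I_0'&=mZ(\psi_e)-z_+(\ee^{\epsilon I_1}-1)/\epsilon,\\
I_1'&=m[Z'(\psi_e)-Z'(0)]-z_+I_2,\\
I_2'&=m[Z''(\psi_e)\ee^{\epsilon I_1}-Z''(0)-\epsilon Z'(0)I_2]
      -z_+(I_3+\epsilon I_2^2/2).
\end{aligned}
\label{eq:I}
\end{equation}
By Eq.~(\ref{eq:Z}), $a_3I_3=\lambda+I_0-a_1I_1+a_2I_2+gF$, where $F$ is a
functional of $T$ that is smooth in $g$. Keeping this $F$, consider the system
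\begin{equation}
\begin{aligned}
\cD U_0&=(\ee^{-\epsilon U_1}-1)/\epsilon,\qquad
\cD U_1=-\ee^{-\epsilon U_1}U_2,\\
\cD U_2&=\frac mz[Z''(\ell)\ee^{\epsilon U_1}-Z''(0)-\epsilon Z'(0)U_2]
        -\ee^{-\epsilon U_1}(U_3+\epsilon U_2^2/2),
\end{aligned}
\label{eq:U}
\end{equation}
where $a_3U_3:=\lambda+U_0-a_1U_1+a_2U_2+gF$. For $W=\lambda+U_0$ it has the form
(\ref{eq:field}).

If $\psi_e\equiv\ell$, differentiation gives $z=z_+\ee^{\epsilon I_1}$. Then $U=I$
solves Eq.~(\ref{eq:U}), and the integral of Eq.~(\ref{eq:psi}) is
Eq.~(\ref{eq:isi}).

Conversely, assume Eqs.~(\ref{eq:isi},\ref{eq:U}), and let $d_j=I_j-U_j$ for
$j\le2$. Then $\psi_e=\ell+\epsilon d_0$ and $z_+=z\ee^{-\epsilon U_1}$.
Subtracting Eq.~(\ref{eq:U}) from Eq.~(\ref{eq:I}), we find
\[
\cD(d_0,d_1,d_2)=-\big(d_1,\ d_2,\ (d_0-a_1d_1+a_2d_2)/a_3\big)+O(g|d|).
\]
The constant matrix has the eigenvalues $-1,-\alpha,-\alpha$. The periodic function
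$d$ thus satisfies $\sup|d|\le Cg\sup|d|$. Hence $d=0$ and $\psi_e\equiv\ell$.

Real time is recovered from $z=t'+gG(0)(m-\nu t')/\nu^2$. This gives
$\ln t'=\rho+O(g)$. By Eq.~(\ref{eq:M}), $m-\nu/\Omega=O(g)$, so
$1/\Omega=\int z+O(g^2)$.

\subsection{Solution of the field equation}

For a constant $c>0$, the periodic solution $y=(1+\cD/c)^{-1}f$ of $y'=cz(f-y)$ has
one more derivative than $z$ and $f$, and depends analytically on them. Hence
$f\mapsto(1,\cD,\cD^2)\Lambda(\cD)^{-1}f$ is bounded from $C^3$ to $(C^4)^3$, and
is Lipschitz in $\rho\in\mathcal B$.

The functionals $F_1,F_2$ are built from smooth pointwise functions, averages over
shifts of $T$, and the solution of Eq.~(\ref{eq:psi}). In integral form the latter
involves only increments of $T$. These operations are smooth on the Banach algebras
$C^j$ and $H^j$, with derivatives bounded on bounded sets; for Eq.~(\ref{eq:psi})
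this follows from Gronwall's inequality. The parameter $\delta$ enters through $m$
and through shifts of $T$. Shifts are isometries, are strongly continuous, and are
Lipschitz in $\delta$ at the cost of one derivative.

For small $g$, Eq.~(\ref{eq:field}) is therefore a contraction for $(W,W_1,W_2)$ on
a large ball of $(C^4)^3$. Its fixed point has the continuity and Lipschitz
properties of a regular map. The $H^{j+1}$ bounds follow by inserting it repeatedly
into Eq.~(\ref{eq:field}), with no further restriction on $g$. This proves (a) and
(b), with
\[
\beta_0=\alpha^2(m+gF_1),\qquad \gamma_0=\alpha^2(gF_2-W-a_1W_1-a_2W_2).
\]
Part (c) was shown above for each model.

For (d), take a state with $\ln t'$ bounded in $C^3$. In model A the functions
$w,E,E_1$ are bounded because $r$ is. In model B they are bounded because
$E=\nu+\langle S\rangle$ and $\dot E=\langle VS'\rangle$. In both cases their
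differential equations in $\theta$, written with $qz=t'$, bound them in $C^4$, one
derivative at a time. In model D the $I_j$ are bounded in $C^4$ directly. Thus
$\rho=\ln t'+O(g)$ lies in $\mathcal B$, and $(W,W_1,W_2)$ lies in the ball of the
contraction if that ball is chosen large enough. It is then the fixed point. \qed

\section{Bifurcation at finite coupling}
\label{app:finite}

We prove Theorem~\ref{th:finite}. The reduction of model A to
Eqs.~(\ref{eq:isi},\ref{eq:A}) needs only $v>1$ and $a+gE>0$. It is therefore valid
near the splay state for every $0<g<1$.

\subsection{The critical point}

With $h=1-(k_0+k_1)/2>0$ and $y=1/\alpha$,
\[
\frac{\varpi}{a_2\varpi^2-1}=\frac{\sqrt{h+2y}}{2h+(h+3)y+2y^2}.
\]
This decreases in $y$, because $(h+3+4y)(h+2y)>2h+(h+3)y+2y^2$. The left side of
Eq.~(\ref{eq:hopf}) thus has a positive derivative in $\alpha$, and it runs from $0$
to $\infty$. This defines $\alpha_H$. We work near $\alpha=\alpha_H$,
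$\delta=1-\varpi/(2\pi\nu)\in(0,1/2)$, and the constant $\rho=p$ with
$\vartheta:=(1-\delta)\ee^p=1/\nu$.

\subsection{Linearization}

For constant $\rho$, Eq.~(\ref{eq:A}) has the solution $w=E=1/\vartheta$, $E_1=0$.
At $\vartheta=1/\nu$ its linearization gives
\[
[\Lambda(\mu)-k_0\mu]\,\hat w_k=-\nu\hat\rho_k,\qquad
\mu=\ii k\zeta,\qquad \zeta=2\pi\nu(1-\delta),
\]
for the perturbations of $w$ and $\rho$. The characteristic polynomial in brackets
has no imaginary root. Indeed, it equals $1$ at $\mu=0$. Its imaginary part has no
other zero except at $|\mu|^2=(1-k_0)\alpha^2+2\alpha$, where the real part
$1-a_2|\mu|^2$ is negative.

The implicit function theorem gives $(w,E,E_1)\in(C^4)^3$ as a smooth function of
$(\rho,\delta,\alpha)$, with $\rho\in C^3$. Equation~(\ref{eq:chain}) holds with
$\beta_0=\alpha^2mq^3/[\kappa v(v-1)]>0$, and $W_1$ is small, so
Lemma~\ref{le:high} applies. By Eq.~(\ref{eq:A}), $\rho\in H^j$ implies that the
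coefficients are in $H^{j+1}$. The smoothness argument after
Eq.~(\ref{eq:onshell}) therefore applies too.

For constant $\rho$ we have $\cE=0$ and
$\cM=\vartheta+\ln[1-1/(a+g/\vartheta)]$. At $\vartheta=1/\nu$ this vanishes, with
derivative $1-\epsilon\nu^2$. The derivative is positive, since $g\nu<\tilde a-1$
gives $\epsilon\nu^2<\nu/\tilde a=\nu(1-\ee^{-1/\nu})<1$.

By translation invariance, the derivative of $\cE$ at a constant $\rho$ is a
Fourier multiplier. At $\vartheta=1/\nu$ it equals
\[
\chi_k=\ee^{2\pi\ii k\delta}-\frac{\Lambda(\mu)-k_1\mu}{\Lambda(\mu)-k_0\mu}.
\]
The squared modulus of the fraction, minus one, is a positive multiple of
$k^2\zeta^2-\varpi^2$. For $k\zeta=\varpi$ its argument is the second term in
Eq.~(\ref{eq:hopf}). At the critical point, therefore, $\chi_1=0$ and $\chi_k\ne0$
for $k\ge2$.

The Jacobian of $\chi_1$ with respect to $(\alpha,\delta)$ is invertible there. The
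condition on the modulus defines the regular curve $\zeta=\varpi(\alpha)$. Along
this curve the condition on the argument is Eq.~(\ref{eq:hopf}), whose root is
simple.

\subsection{The nonlinear problem}

Write $\rho$ as in Eq.~(\ref{eq:blow}), with $A>0$ small and $\|\xi\|_{C^3}\le2$.
The coefficients are constant at $A=0$, so Eq.~(\ref{eq:Hbound}) gives
$\|\cH\|_{H^4}\le CA$. Fix $K\ge K_0$ such that $\|Q\cH\|_{C^3}\le A$.

Let $y=(\vartheta,\alpha,\delta,\hat\xi_2,\dots,\hat\xi_K)$ and
\[
f_A(y,Q\xi)=(\cM,\ \hat\cE_1/A,\dots,\hat\cE_K/A).
\]
As $A\to0$, this converges uniformly to
\[
f_0(y)=(\cM|_{A=0},\ \chi_1/2,\ \chi_2\hat\xi_2,\dots,\chi_K\hat\xi_K).
\]
By the previous subsection, $f_0$ has a zero $y_*$ with $\hat\xi_k=0$ and with an
invertible derivative $L$.

Choose a closed ball around $y_*$ so small that $\|(1-Q)\xi\|_{C^3}\le1$ on it and
that $y\mapsto y-L^{-1}f_0(y)$ maps it into the ball of half the radius. For all
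small $A$, the continuous compact map
\[
(y,Q\xi)\mapsto\big(y-L^{-1}f_A(y,Q\xi),\ Q\cH/A\big)
\]
sends the product of this ball and $\{\|Q\xi\|_{C^3}\le1\}$ into itself. By
Schauder's theorem it has a fixed point, which satisfies $\cM=0$ and
Eq.~(\ref{eq:split}). By Lemma~\ref{le:high} it is a smooth solution of
Eq.~(\ref{eq:isi}).

The corresponding $t'$ is nonconstant, since a constant firing rate would make $E$,
$v$ and $\rho$ constant. We thus have an SCPS state of amplitude $A$. Shrinking the
ball as $A\to0$ gives the stated limits. \qed

\end{document}
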